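# The Exact Communication Cost of Quantum Pattern Correction in Large Random Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many qubits the owner of a noisy cue and the owner of an associative memory must exchange in order to identify the stored pattern. The memory holds $m$ independent uniform $n$-bit patterns, and the bits of the cue are flipped independently. We assume that $\ln m\gg\ln^3 n$ and that the load is bounded away from capacity. A single classical message, whose length we give explicitly, is then asymptotically optimal among all quantum protocols without prior entanglement, whatever their number of rounds. Prior entanglement reduces the total communication by a factor of two and no more. The nearly quadratic gain that Grover-type alternation gives for small memories therefore disappears for large ones.

The method also gives worst-case bounds when $n$ is at most a small power of $m$. In particular, a constant-probe quantum data structure for $(1+\varepsilon)$-approximate near neighbor search in dimension $\Theta(\varepsilon^{-2}\log m)$, with word length logarithmic in its size, needs $m^{\Omega(1/\varepsilon^2)}$ cells. This matches the classical upper bound.

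**Keywords:** associative memory, pattern correction, pattern completion, quantum communication, nearest neighbor search

## 1. Introduction

Quantum search (Grover, 1996) allows two parties to intersect their sets with quadratically less communication than any classical protocol (Buhrman et al., 1998; Aaronson and Ambainis, 2005). Salman and Baram (2012) built an associative memory on such an intersection procedure. In their algorithm, the owner of a cue and the owner of the memory take turns acting on a quantum register. Their aim was to combine exponential capacity with a quantum advantage in retrieval.

We ask whether any interaction between the two owners achieves both, when cost is the number of qubits exchanged. There is reason to hope so. Testing a cue against one pattern is a set intersection or correlation estimation problem, and both have quadratic quantum speedups. Moreover, the best classical lower bounds for many patterns were obtained by reductions from set disjointness (Andoni et al., 2006; Pătraşcu, 2011).

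For the correction of random patterns, we show that there is no advantage without entanglement, even in the leading constant. Define

$$c(u)=\frac{1+u}{2}\ln(1+u)+\frac{1-u}{2}\ln(1-u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)} .$$

Suppose that each bit of the cue is flipped with probability $(1-\rho)/2$. Correction is possible for $\ln m$ up to the Shannon capacity $nc(\rho)$. Define $\theta$ and $C$ by

$$nc(\rho\theta)=\ln m,\qquad C=\frac{nc(\theta)}{\ln 2}. \tag{1}$$

Our main result, Theorem 4, assumes that $\ln m/\ln^3n\to\infty$ and that $\ln m$ stays below a fixed fraction of capacity. It states that the optimal cost is $(1+o(1))C$, both classically and quantumly, and $(\tfrac12+o(1))C$ with prior entanglement. For small $\theta$, we have $C\approx\rho^{-2}\log_2m$. Near capacity, $C$ approaches $n$, the length of the cue.

The proof has two parts. We first show that, against a large random memory, $r$ rounds raise the success probability of a single message by a factor of at most $O(r^2)$. This is the gain of amplitude amplification. We then show that a single message below the threshold succeeds with superpolynomially small probability, which such a gain cannot repair.

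We begin with the tools and the model.

### 1.1 States and Divergences

All spaces are finite dimensional. We write $\preceq$ for the semidefinite order, $P_+$ for the positive part of a Hermitian matrix, and $\|\cdot\|_p$ for the Schatten norm. The relative entropy $D(P\|Q)=\operatorname{tr}P(\ln P-\ln Q)$ is jointly convex. We use its standard properties (Nielsen and Chuang, 2000) and four further facts.

**(F1)** Let $\Phi,\Phi'$ be pure states of $A\otimes B$ with reduced states $\tau,\tau'$ on $A$. Some unitary $V$ on $B$ satisfies $\|\Phi'-V\Phi\|^2\le D(\tau'\|\tau)$. This is Uhlmann's theorem combined with $D(\tau'\|\tau)\ge-2\ln\|\sqrt{\tau'}\sqrt\tau\|_1$.

**(F2)** Let $0<\gamma\le1$ and $p=1+\gamma$. The sandwiched Rényi divergence

$$D_p(\tau'\|\tau)=\gamma^{-1}\ln\operatorname{tr}\left(\tau^{-\gamma/2p}\,\tau'\,\tau^{-\gamma/2p}\right)^p$$

is nondecreasing in $p$ and does not increase under channels (Müller-Lennert et al., 2013). Hence a test that accepts $\tau$ with probability at most $\delta$ accepts $\tau'$ with probability at most $(\delta e^{D_p(\tau'\|\tau)})^{\gamma/p}$.

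**(F3)** For positive definite $P,Q$, the integral formula of Frenkel (2023) reads, after a change of variable,

$$D(P\|Q)=\operatorname{tr}(P-Q)+\int_1^\infty\left(\frac{\operatorname{tr}(P-vQ)_+}{v}+\frac{\operatorname{tr}(Q-vP)_+}{v^2}\right)dv .$$

**(F4)** Let $f$ be a matrix-valued function on $\{\pm1\}^n$, with Fourier coefficients $\hat f_S=\mathbb E_y f(y)\prod_{i\in S}y_i$. For $\gamma,p$ as above, Ben-Aroya et al. (2008, Theorem 1) prove

$$\sum_S\gamma^{|S|}\|\hat f_S\|_p^2\le\left(\mathbb E\|f\|_p^p\right)^{2/p}.$$

The power series of $c$ gives, for $u,\lambda\in[0,1]$,

$$c(u)\le u^2,\qquad c(\lambda u)\le\lambda^2c(u),\qquad uc'(u)\ge2c(u).$$

Since $c(u)/u^2$ is continuous and positive on $[0,1]$, we also have

$$c(\lambda u)/c(u)\to1\quad\text{as }\lambda\uparrow1,\text{ uniformly in }u. \tag{2}$$

Finally, for a fixed $y\in\{\pm1\}^n$, a uniform $z\in\{\pm1\}^n$ and $v\in[0,1]$, the usual binomial estimates are

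$$\Pr[\langle z,y\rangle\ge vn]\le e^{-nc(v)},\qquad \Pr[\langle z,y\rangle=vn]\ge \frac{e^{-nc(v)}}{n+1}. \tag{3}$$

The second requires $n(1+v)/2$ to be an integer.

### 1.2 Protocols

Alice owns a cue $y$, and Bob owns a memory $X=(x_1,\dots,x_m)$. They start from a pure state independent of the inputs. Without prior entanglement, this is a product state. Shared randomness is allowed in either case, since in our lower bounds it can be fixed by averaging.

In round $t=1,\dots,r$, Alice applies a unitary $A^t_y$ to her registers and sends some qubits. Bob then applies a unitary $B^t_X$ to his registers and sends some qubits back. Message lengths are fixed in advance, and measurements are deferred to the end.

Alice sends $a$ qubits in total, and Bob sends $b$. By merging rounds, we may assume $r\le a+1$. Local computation and local storage are unlimited.

### 1.3 Associative Memory

Let $\mu$ be a joint distribution of a pattern $x$ and a cue $y$ on finite sets. The stored patterns are independent samples from its first marginal. A *familiar* cue is drawn from $\mu(\cdot\mid x_{j^*})$, where $j^*$ is uniform in $\{1,\dots,m\}$. A *novel* cue is drawn from the second marginal, independently of the memory.

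In *identification*, the cue is familiar and Bob must output $j^*$, which gives him the corrected pattern. In *recognition*, Alice must accept familiar cues and reject novel ones. The *gap* of a recognition protocol is the difference between its two acceptance probabilities.

For pattern correction we use the distribution $\mu_\rho$. Here $x$ is uniform in $\{\pm1\}^n$, and $y$ is obtained by flipping each bit independently with probability $(1-\rho)/2$.

One quantity controls both tasks. Let $\alpha_y$ be Alice's final state on cue $y$, averaged over an independent memory. Let $\alpha_{y,j,x}$ be the same average with $x_j$ fixed to $x$. Define

$$\mathrm{Adv}=\mathbb E_j\,\mathbb E_{(x,y)\sim\mu}\,\tfrac12\|\alpha_{y,j,x}-\alpha_y\|_1 .$$

The recognition gap is at most $\mathrm{Adv}$. For identification, let Bob append his answer to his last message. The success probability is then at most $\mathrm{Adv}+1/m$, because $\alpha_y$ does not depend on $j$.

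## 2. Quantum Recall

Call a family of states $(\sigma_y)$ *$h$-bounded* if a single state $\omega$ satisfies $\sigma_y\preceq e^h\omega$ for all $y$. Write $\bar\sigma=\mathbb E\sigma_y$. The power of one message is measured by

$$\beta_\mu(h,\delta)=\sup\ \mathbb E_{(x,y)\sim\mu}\operatorname{tr}(W_x\sigma_y).$$

The supremum is over $h$-bounded families of any dimension, and over tests $0\preceq W_x\preceq I$ with $\mathbb E_x\operatorname{tr}(W_x\bar\sigma)\le\delta$. In words, it is the largest probability that a pattern accepts the message of its own cue, given that it accepts the message of an unrelated cue with probability at most $\delta$.

### 2.1 From Many Rounds to One Message

We purify the memory by giving Bob registers $\mathsf X_1,\dots,\mathsf X_m$, each in the state $\sum_x\sqrt{\mu(x)}\,|x\rangle$. His operation becomes $B^t=\sum_X|X\rangle\langle X|\otimes B^t_X$. Let $\sigma_y^t$ be the state of all his registers, including these, just before he acts in round $t$.

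**Lemma 1** *Each family $(\sigma^t_y)_y$ is $h$-bounded with $h=2a\ln2$. Without prior entanglement, it is also $h$-bounded with $h=(a+b)\ln2$. Bob's last message need not be counted.*

**Proof** Bob's initial state does not depend on $y$. Alice's unitaries leave his state unchanged. His own actions are channels independent of $y$, so they preserve $\preceq$.

Suppose he receives a qubit $Q$. The state $\sigma_B\otimes I_Q/2$ is the average of the four Pauli conjugates of $\sigma_{BQ}$, one of which is $\sigma_{BQ}$ itself. Hence $\sigma_{BQ}\preceq4\,\sigma_B\otimes I_Q/2$. The first claim follows by induction.

Now suppose the initial state is a product. After $k$ qubits have been sent, the joint state is a sum of at most $2^k$ product vectors whose factors on Bob's side do not depend on $y$ (Kremer, 1995). Indeed, local unitaries preserve this form, and expanding a transmitted qubit in the computational basis doubles the number of terms. All $\sigma_y^t$ therefore lie below one projector of rank at most $2^{a+b}$. ■

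**Theorem 1** *Let $\mu$ be any distribution. Consider an $r$-round protocol in which Bob sends $b$ qubits and each family $(\sigma_y^t)_y$ is $h$-bounded. Then*

$$\mathrm{Adv}\le2r\sqrt{\beta_\mu(h,\,2b/m)} .$$

**Proof** Put $\delta=2b/m$. Let $\Phi^t_y$ be the purified joint state after round $t$. Let $\Phi^t_{y,j,x}$ be the corresponding state when $\mathsf X_j$ starts in $|x\rangle$.

We first compare these states for independent $x$ and $y$. Give Alice a register holding $\sum_y\sqrt{\mu(y)}\,|y\rangle$, and control her unitaries on it. Let $\tau_X$ be her state after round $t$, including this register, when the memory is $X$.

The first argument of Lemma 1, with the owners exchanged, gives $\tau_X\preceq4^b\omega'$ for a fixed state $\omega'$. Her mutual information with $X$ is thus at most $b\ln4\le2b$. The patterns are independent, so the same bound holds for the sum of her mutual informations with the individual $x_j$. With $\tau=\mathbb E\tau_X$ and $\tau_{j,x}=\mathbb E[\tau_X\mid x_j=x]$, this says

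$$\mathbb E_{j,x}\,D(\tau_{j,x}\|\tau)\le\delta .$$

The states $\tau$ and $\tau_{j,x}$ are purified by $\sum_y\sqrt{\mu(y)}|y\rangle\Phi_y^t$ and $\sum_y\sqrt{\mu(y)}|y\rangle\Phi_{y,j,x}^t$. By (F1), there are unitaries $V^t_{j,x}$ on Bob's registers, not depending on $y$, such that

$$\Delta^t=\Phi^t_{y,j,x}-V^t_{j,x}\Phi^t_y\quad\text{satisfies}\quad\mathbb E_j\mathbb E_x\mathbb E_y\|\Delta^t\|^2\le\delta. \tag{4}$$

For $t=0$, let $V^0_{j,x}$ map the initial state of $\mathsf X_j$ to $|x\rangle$. Then $\Delta^0=0$ for every $y$.

Next we pass to correlated $x$ and $y$. The operators $V^{t-1}_{j,x}$ and $A_y^t$ act on disjoint registers, so

$$\Delta^t-B^tA^t_y\Delta^{t-1}=\Gamma^t_{j,x}\,A_y^t\Phi_y^{t-1},\qquad \Gamma^t_{j,x}=B^tV^{t-1}_{j,x}-V^t_{j,x}B^t. \tag{5}$$

The operator $\Gamma^t_{j,x}$ has norm at most $2$ and does not depend on $y$. It acts only on the registers that Bob holds just before his move. If $e_t$ is the norm of the vector in Equation 5, then

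$$e_t^2=4\operatorname{tr}(W_{j,x}\,\sigma_y^t),\qquad W_{j,x}=\tfrac14(\Gamma^t_{j,x})^\dagger\Gamma^t_{j,x}\preceq I .$$

The squared error of one round is thus four times the acceptance probability of a one-message test. The index $j$ can be included in the message as a uniform classical register, which keeps the family $h$-bounded.

Since $e_t\le\|\Delta^t\|+\|\Delta^{t-1}\|$, Equation 4 shows that this test accepts with probability at most $\delta$ when $x$ and $y$ are independent. By the definition of $\beta_\mu$,

$$\mathbb E_j\,\mathbb E_{(x,y)\sim\mu}\,e_t^2\le4\beta_\mu(h,\delta).$$

Equation 5 also gives $\|\Delta^r\|\le\sum_te_t$. Finally, $V^r_{j,x}$ does not change Alice's state, so $\frac12\|\alpha_{y,j,x}-\alpha_y\|_1\le\|\Delta^r\|$. Taking expectations completes the proof. ■

### 2.2 The Power of One Message

We now bound $\beta_\mu$ when $y$ is uniform in $\{\pm1\}^n$. Given an $h$-bounded family, work on the support of $\bar\sigma$ and set

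$$f(y)=\bar\sigma^{-\gamma/2p}\,\sigma_y\,\bar\sigma^{-\gamma/2p},\qquad p=1+\gamma,\quad 0<\gamma\le1 .$$

Then

$$\operatorname{tr}(\mathbb Ef)^p=1,\qquad \mathbb E\operatorname{tr}f^p\le e^{\gamma h}. \tag{6}$$

The first statement holds because $\mathbb Ef=\bar\sigma^{1/p}$. For the second, note that $\gamma^{-1}\ln\mathbb E\operatorname{tr}f^p$ is the divergence $D_p$ of the joint state of cue and message from the product of its marginals. By (F2), it suffices to bound this at $p=2$, where

$$\mathbb E\operatorname{tr}\left(\sigma_y\,\bar\sigma^{-1/2}\sigma_y\bar\sigma^{-1/2}\right)\le e^h\,\mathbb E\operatorname{tr}\left(\omega\,\bar\sigma^{-1/2}\sigma_y\bar\sigma^{-1/2}\right)\le e^h .$$

Write $y^i$ for $y$ with bit $i$ flipped, and put $J(P,Q)=D(P\|Q)+D(Q\|P)$. For a function $F$ on $\{\pm1\}^n$ with positive definite values, define

$$\operatorname{Ent}(F)=\mathbb E\,D(F(y)\,\|\,\mathbb EF),\qquad\mathcal J(F)=\frac14\sum_{i=1}^n\mathbb E\,J(F(y),F(y^i)).$$

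**Lemma 2** *Suppose that $\mathbb E\operatorname{tr}F=1$ and $\operatorname{Ent}(F)\ge nc(u)$, where $0\le u<1$. Then $\mathcal J(F)\ge n\,u\,c'(u)$.*

**Proof** Fix $y$ and $i$, and write $F(y)=G+H$ and $F(y^i)=G-H$. For some $v_0<1$ we have $-v_0G\preceq H\preceq v_0G$.

The function $v\mapsto\operatorname{tr}(H-vG)_+$ is convex. It vanishes for $v\ge v_0$ and equals $\operatorname{tr}H-v\operatorname{tr}G$ for $v\le-v_0$. It therefore equals $\int(\lambda-v)_+\,d\nu(\lambda)$, where $\nu$ is a positive measure on $[-v_0,v_0]$ with mass $\operatorname{tr}G$ and first moment $\operatorname{tr}H$. By homogeneity and the identity $P_+=P+(-P)_+$,

$$\operatorname{tr}(sG+s'H)_+=\int(s+s'\lambda)_+\,d\nu(\lambda)\quad\text{for all real }s,s' .$$

Applying (F3) to matrices and to scalars shows that the relative entropies among $G+H$, $G-H$ and $G$ equal those among the densities $1+\lambda$, $1-\lambda$ and $1$ with respect to $\nu$. In particular,

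$$\tfrac12D(G+H\|G)+\tfrac12D(G-H\|G)=\int c\,d\nu,\qquad \tfrac14J(G+H,G-H)=\int\lambda c'(\lambda)\,d\nu .$$

Let $\bar\nu$ be the average of these measures over $y$ and $i$. It is a probability measure, and $\mathcal J(F)=n\int\lambda c'(\lambda)\,d\bar\nu$.

Let $F_i$ be the average of $F$ over the first $i$ coordinates. Telescoping and joint convexity give

$$\operatorname{Ent}(F)=\sum_i\mathbb E\,D(F_{i-1}\|F_i)\le\sum_i\mathbb E\,D\!\left(F(y)\,\Big\|\,\tfrac{F(y)+F(y^i)}2\right)=n\int c\,d\bar\nu .$$

Thus $\int c\,d\bar\nu\ge c(u)$.

Both $c(\lambda)$ and $\lambda c'(\lambda)$ are even. At $\lambda=\tanh z>0$, the derivative of the second with respect to the first is $1+\sinh(2z)/(2z)$, which is positive and increasing. Hence $\lambda c'(\lambda)$ is an increasing convex function of $c(\lambda)$, and Jensen's inequality finishes the proof. ■

**Theorem 2** *Let $n\ge3$, $0<\rho\le1$ and $0\le\theta<1$. Let $1/n\le\gamma\le1/(4\ln n)$, and put $\kappa=4\gamma\ln n$. Then*

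$$\beta_{\mu_\rho}\big(nc(\theta),\delta\big)\le2\left(\delta\,e^{\,1+nc(\theta\rho^{1-\kappa})}\right)^{\gamma/(1+\gamma)} .$$

**Proof** We first smooth the family. Replace $\sigma_y$ by its average over independent bit flips of probability $1/(2n)$. This preserves $\bar\sigma$ and $h$-boundedness. No bit flips with probability at least $1/2$, so the acceptance probability under $\mu_\rho$ falls by a factor of at most $2$. The new states are positive definite on the support of $\bar\sigma$, and they satisfy $\sigma_{y^i}\succeq\sigma_y/(2n)$.

Form $f$ from the new family. Let $f_t(y)$ be the average of $f$ over an $e^{-t}$-correlated copy of $y$. Then

$$f_t(y^i)\succeq \frac{f_t(y)}{2n},\qquad \frac{d}{dt}f_t(y)=-\frac12\sum_i\big(f_t(y)-f_t(y^i)\big).$$

Put $Z(t)=\mathbb E\operatorname{tr}f_t^p$ and $R(t)=\gamma^{-1}\ln Z(t)$. Equation 6 gives $R(0)\le nc(\theta)$. At $t^*=\ln(1/\rho)$, the value $R(t^*)$ is the divergence $D_p$ of the joint state of pattern and message from the product of its marginals. By (F2), it suffices to prove

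$$R(t^*)\le\max\{1,\ nc(\theta\rho^{1-\kappa})\}. \tag{7}$$

*The rate of decrease of $R$.* Writing $P=f_t(y)$ and $Q=f_t(y^i)$, we have

$$-R'(t)=\frac{1}{4Z}\sum_i\mathbb E\ \frac p\gamma\operatorname{tr}\big[(P^\gamma-Q^\gamma)(P-Q)\big]. \tag{8}$$

Let $P$ have eigenpairs $(\lambda_k,u_k)$ and $Q$ have eigenpairs $(\lambda'_l,u'_l)$. For each pair $(k,l)$, set

$$w=|\langle u_k,u'_l\rangle|^2,\qquad\Lambda=\max(\lambda_k,\lambda'_l),\qquad z=|\ln(\lambda_k/\lambda'_l)| .$$

Expanding in the two eigenbases gives

$$\frac p\gamma\operatorname{tr}\big[(P^\gamma-Q^\gamma)(P-Q)\big]=\sum_{k,l}w\,\Lambda^p\,\frac p\gamma(1-e^{-\gamma z})(1-e^{-z}),$$

$$J(P^p,Q^p)=\sum_{k,l}w\,\Lambda^p\,pz\,(1-e^{-pz}).$$

All terms are nonnegative, so $R$ is nonincreasing.

Let $L=4\ln n$. For $z\le L$ we have $1-e^{-\gamma z}\ge\gamma z(1-\gamma L/2)$ and $1-e^{-pz}\le p(1-e^{-z})$. Each such term of the first sum is therefore at least $(1-\gamma L/2)/p$ times the corresponding term of the second.

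For $z>L$ we use $z\le Le^{-L}e^z$. Since $Q^{-1}\preceq2nP^{-1}$, for each $k$ we have

$$\sum_{l:\ \lambda'_l<\lambda_k}w\,e^z\le\lambda_k\langle u_k,Q^{-1}u_k\rangle\le2n .$$

The same holds with $P$ and $Q$ exchanged. The terms with $z>L$ thus contribute at most $2npLe^{-L}(\operatorname{tr}P^p+\operatorname{tr}Q^p)$ to $J(P^p,Q^p)$.

Put $F=f_t^p/Z$. Substituting these estimates into Equation 8 yields

$$-R'(t)\ge\frac{1-\gamma L/2}{p}\,\mathcal J(F)-n^2Le^{-L}\ge(1-2\gamma\ln n-\gamma)\,\mathcal J(F)-\frac2n. \tag{9}$$

*The entropy of $F$.* Let $\bar F=\mathbb EF$. By Equation 6 and Hölder's inequality,

$$1\ge\operatorname{tr}\big[(\mathbb Ef_t)\,\bar F^{\gamma/p}\big]=Z^{1/p}\,\mathbb E\operatorname{tr}\big[F^{1-\gamma/p}\bar F^{\gamma/p}\big]\ge Z^{1/p}e^{-(\gamma/p)\operatorname{Ent}(F)} .$$

The last step is Jensen's inequality for the exponential, applied after expanding in eigenbases of $F(y)$ and $\bar F$. Hence $\operatorname{Ent}(F)\ge R(t)$.

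*Integration.* We may assume $R(t^*)>1$, so that $R>1$ on $[0,t^*]$. Write $R(t)=nc(u(t))$, where $0<u(t)\le\theta$. Lemma 2 gives $\mathcal J(F)\ge nuc'(u)$.

We also have $nuc'(u)\ge2R>2$, and so $2/n\le\gamma\,nuc'(u)$. Equation 9 now becomes

$$-nc'(u)\,u'\ge(1-2\gamma\ln n-2\gamma)\,nuc'(u)\ge(1-\kappa)\,nuc'(u).$$

It follows that $u(t^*)\le\theta e^{-(1-\kappa)t^*}=\theta\rho^{1-\kappa}$, which proves Equation 7. ■

Theorem 2 locates the threshold sharply, but it requires a small $\gamma$. For polynomially many patterns we use a second bound, which gives up the sharp constant and applies to every channel.

**Theorem 3** *Let $y$ be uniform in $\{\pm1\}^n$. Let the coordinates of $x$ be obtained from those of $y$ by independent uses of one channel. Put $u_i=\mathbb E[y_i\mid x]$ and $\eta=\mathbb Eu_i^2$. Then*

$$\beta_\mu(h,\delta)^2\le\delta\exp\big(\eta\sqrt{2nh}\big).$$

**Proof** We may assume $\eta,h>0$. Let $R$ be the divergence $D_2$ of the joint state of pattern and message from the product of its marginals. By (F2), it suffices to show that $R\le\eta\sqrt{2nh}$.

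We have $\mathbb E[\sigma_y\mid x]=\sum_S\hat\sigma_S\prod_{i\in S}u_i$, and the $u_i$ are independent with mean zero. Since $-\bar\sigma\preceq\hat\sigma_S\preceq\bar\sigma$,

$$e^R=\sum_S\eta^{|S|}\operatorname{tr}\big(\hat\sigma_S\,\bar\sigma^{-1/2}\hat\sigma_S\bar\sigma^{-1/2}\big)\le\sum_S\eta^{|S|}\|\hat\sigma_S\|_1 .$$

For any $0<\gamma\le1$, Hölder's inequality gives $\|\hat\sigma_S\|_1\le\|\hat f_S\|_p$. By (F4) and Equation 6, $\sum_S\gamma^{|S|}\|\hat\sigma_S\|_1^2\le e^{2\gamma h}$. The Cauchy–Schwarz inequality then yields

$$e^R\le e^{\gamma h}(1+\eta^2/\gamma)^{n/2}\le\exp\left(\gamma h+\frac{n\eta^2}{2\gamma}\right).$$

If $h\ge n\eta^2/2$, take $\gamma=\eta\sqrt{n/(2h)}$. Otherwise, data processing and Equation 6 give $R\le h\le\eta\sqrt{nh/2}$. ■

## 3. Quantum Associative Memory

We describe two procedures for pattern correction under $\mu_\rho$. Both are analyzed in Section 4.

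### 3.1 Correction in a Large Memory

The first procedure is classical vector quantization. Take $\theta$ from Equation 1 and set $\xi=(\ln m)^{-1/3}$. Let $v$ be the least number such that $v\ge(1+\xi)\theta$ and $n(1+v)/2$ is an integer.

**Algorithm 1: Correction by One Message**

*Given:* shared independent uniform strings $z_1,\dots,z_N\in\{\pm1\}^n$, where $N=\lceil n^2e^{nc(v)}\rceil$.

1. Alice sends the first index $k$ with $\langle z_k,y\rangle=vn$, or $k=1$ if there is none.
2. Bob outputs an index $j$ with $\langle z_k,x_j\rangle\ge(1+\xi/2)\rho\theta n$. If there is none, he declares the cue novel.

### 3.2 Correction in a Small Memory

The second procedure alternates between the owners. It is amplitude amplification (Brassard et al., 2002), used as in the quantum Goldreich–Levin algorithm of Adcock and Cleve (2002). For a string $y$, let $|\psi_y\rangle=n^{-1/2}\sum_iy_i|i\rangle$, a state of $\lceil\log_2n\rceil$ qubits.

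**Algorithm 2: Correction by Alternating Reflections**

*Given:* Bob's projector $\Pi$ onto the span of $|\psi_{x_1}\rangle,\dots,|\psi_{x_m}\rangle$.

1. Alice prepares $|\psi_y\rangle$.
2. Repeat $\lfloor\pi/(4\rho)\rfloor$ times: Bob applies $I-2\Pi$, and then Alice applies $2|\psi_y\rangle\langle\psi_y|-I$.
3. Bob measures in a basis extending the Gram–Schmidt orthonormalization of $|\psi_{x_1}\rangle,\dots,|\psi_{x_m}\rangle$, and outputs the index found.

## 4. Analysis of the Quantum Associative Memory

We first show that Algorithm 1 is optimal for large memories. We then show that Algorithm 2 is far cheaper for some small ones. Finally, we derive worst-case bounds on communication, time and space.

### 4.1 Communication Analysis

**Theorem 4** *Fix $\zeta>0$. Let $n\to\infty$, with $m$ and $\rho\in(0,1]$ depending on $n$ so that*

$$\ln m/\ln^3n\to\infty,\qquad\ln m\le(1-\zeta)\,nc(\rho).$$

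*Let $C$ be given by Equation 1. The following statements hold under $\mu_\rho$, for both identification and recognition.*

1. *A classical protocol has error $o(1)$ using one message of $(1+o(1))C$ bits and a reply of at most one bit. With prior entanglement, $(\frac12+o(1))C$ qubits suffice.*
2. *Every quantum protocol without prior entanglement whose success probability, or gap, is at least $1/n$ satisfies $a+b\ge(1-o(1))C$.*
3. *Every quantum protocol with prior entanglement and $b\le m^{o(1)}$ whose success probability, or gap, is at least $1/n$ satisfies $a\ge(\frac12-o(1))C$.*

Since $C\le n\le m^{o(1)}$, statement 3 also bounds the total communication $a+b$, with no assumption on $b$.

**Proof** We begin with Algorithm 1. By Equation 2 and the assumption on the load, $\theta$ is bounded away from $1$. Also, $n\rho^2\theta^2\ge\ln m$. Hence $v=(1+o(1))\theta<1$. Since $C\ge\log_2m\gg\log n$, Equation 2 gives $\log_2N=(1+o(1))C$.

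By Equation 3, Alice finds no suitable $k$ with probability at most $e^{-n^2/(n+1)}$. Suppose she finds one and the cue is familiar. Given $y$ and $z_k$, the variable $\langle z_k,x_{j^*}\rangle$ has mean $\rho vn$ and variance at most $n$. By Chebyshev's inequality, it misses Bob's threshold with probability at most

$$\frac{4}{\xi^2\rho^2\theta^2n}\le\frac4{\xi^2\ln m}=o(1).$$

Every pattern unrelated to the cue is independent of $z_k$. By Equation 3, the probability that any of them reaches the threshold is at most

$$m\,e^{-nc((1+\xi/2)\rho\theta)}\le m^{-\xi}=o(1).$$

The shared strings can be fixed by averaging. With entanglement, superdense coding halves the message. This proves statement 1.

For the lower bounds, let $h=(a+b)\ln2$ in statement 2 and $h=2a\ln2$ in statement 3. Fix $\lambda\in(0,1)$, and suppose that $h\le nc(\lambda\theta)$ for infinitely many $n$. For these $n$ we have $r\le n+1$. In both cases Bob sends $m^{o(1)}$ qubits, even after appending his answer. By Lemma 1, Theorem 1 applies with this $h$ and with $\delta\le m^{-1+o(1)}$.

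Apply Theorem 2 with $\lambda\theta$ in place of $\theta$, and with

$$\gamma=\frac{\ln(1/\lambda)}{4\ln^2n},\qquad\kappa=\frac{\ln(1/\lambda)}{\ln n}.$$

Since $\rho\ge n^{-1/2}$, we have $\rho^{-\kappa}\le\lambda^{-1/2}$. Therefore

$$nc(\lambda\theta\rho^{1-\kappa})\le nc(\sqrt\lambda\,\theta\rho)\le\lambda\ln m .$$

It follows that

$$\beta_{\mu_\rho}(h,\delta)\le2\left(m^{\lambda-1+o(1)}\right)^{\gamma/(1+\gamma)}=e^{-\Omega(\ln m/\ln^2n)} .$$

Because $\ln m/\ln^3n\to\infty$, this is smaller than every inverse power of $n$. By Theorem 1, so is $\mathrm{Adv}+1/m$, which contradicts the assumed success probability or gap.

Thus $h>nc(\lambda\theta)$ for all large $n$. Letting $\lambda\uparrow1$ and using Equation 2 proves statements 2 and 3. ■

In particular, for exact nearest neighbor search it is asymptotically optimal to send the whole cue.

**Corollary 1** *Suppose that $\ln m/\ln^3n\to\infty$ and $\ln m\le n/2$. Consider a quantum protocol without prior entanglement that tells Alice the distance from her cue to the nearest pattern, with error at most $1/3$ on every input. It exchanges at least $(1-o(1))n$ qubits.*

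**Proof** Fix $\lambda<1$ with $c(\lambda)\ge1/2$. Choose $\rho$ with $nc(\lambda\rho)=\ln m$. Then $\theta=\lambda$ and $\ln m\le\lambda^2nc(\rho)$.

Let Alice accept if some pattern has inner product at least $\sqrt\lambda\,\rho n$ with $y$. By Chebyshev's inequality, a familiar cue meets this condition with probability $1-o(1)$. By Equation 3, a novel cue meets it with probability at most $m^{1-1/\lambda}$. The gap is thus at least $1/3-o(1)$, and Theorem 4 gives $a+b\ge(1-o(1))\,nc(\lambda)/\ln2$. Now let $\lambda\uparrow1$. ■

### 4.2 Small Memories

Theorem 4 needs some lower bound on $m$.

**Theorem 5** *If $\rho\to0$ and $m=o(\rho^2n)$, then Algorithm 2 identifies the pattern with probability $1-o(1)$, using $O(\rho^{-1}\log n)$ qubits of communication.*

**Proof** Write $x=x_{j^*}$ and $|\psi_y\rangle=\rho|\psi_x\rangle+|\phi\rangle$. Given the memory and $j^*$, the coordinates of $\phi$ are independent, with mean zero and variance at most $1/n$. Hence $\mathbb E\|\Pi\phi\|^2\le m/n=o(\rho^2)$. With probability $1-o(1)$, the vector $\Pi|\psi_y\rangle$ is therefore within $o(\rho)$ of $\rho|\psi_x\rangle$.

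Each iteration rotates the state toward this vector by the angle $2\arcsin\|\Pi\psi_y\|=(2+o(1))\rho$. The final state is thus within $o(1)$ of $|\psi_x\rangle$. The projection of $|\psi_x\rangle$ onto the span of the earlier patterns has expected squared norm at most $m/n$. The measurement therefore returns $j^*$ with probability $1-o(1)$. ■

For example, take $m=\lceil n^{1/3}\rceil$ and $\rho=n^{-1/4}$. Algorithm 2 uses $O(n^{1/4}\log n)$ qubits, whereas $C=\Theta(n^{1/2}\log n)$.

### 4.3 Worst-Case Correction and Completion

In *$(1+\varepsilon)$-approximate near neighbor search* with radius $d$, Alice must accept if some pattern is within Hamming distance $d$ of the cue. She must reject if every pattern is farther than $(1+\varepsilon)d$. In *completion*, also called partial match, the cue has missing bits, and Alice must decide whether some pattern agrees with all its known bits.

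**Theorem 6** *Fix $\zeta\in(0,1)$. Let $m$ be sufficiently large, and let $n\le m^{\zeta/10}$. Consider a protocol for memories of $m$ patterns, with prior entanglement, error at most $1/3$ on every input, and $b\le m^{1-\zeta}$. Then $a=\Omega(\zeta^2n)$ for each of the following problems:*

1. *$(1+\varepsilon)$-approximate near neighbor search on $n=\lceil4\varepsilon^{-2}\ln m\rceil$ bits, with $0<\varepsilon\le1/4$ and radius $(1-3\varepsilon)n/2$;*
2. *completion of $2n$-bit patterns with $n$ missing bits, where $n\ge4\ln m$.*

**Proof** For the first problem, use $\mu_\rho$ with $\rho=4\varepsilon$. In Theorem 3 this gives $\eta=\rho^2$, so $\eta n\le80\ln m$. By Hoeffding's inequality, a familiar cue is farther than the radius from its pattern with probability at most $m^{-2}$. A novel cue is within $(1-\varepsilon)n/2$ of some pattern with probability at most $1/m$. Note that $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$.

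For the second problem, let $\eta=4\ln m/n$. Draw $y$ uniformly from $\{\pm1\}^n$. Form $x$ by keeping each coordinate of $y$ with probability $\eta$ and replacing it by $*$ otherwise. This channel has parameter $\eta$ in Theorem 3.

Encode the symbols $+,-,*$ of a pattern as $10,01,00$, and the symbols $+,-$ of a cue as $?0,\,0?$. A pattern then completes a cue exactly when no coordinate has opposite signs. A familiar cue always has a completion. A novel cue has one with probability at most $m(1-\eta/2)^n\le1/m$.

In both cases the protocol recognizes cues with gap at least $1/4$. We may assume $a<n$, so that $r\le n$. Theorems 1 and 3, with $h=2a\ln2$, give

$$4^{-4}\le32\,n^4m^{-\zeta}\exp\big(\eta\sqrt{2nh}\big).$$

For large $m$, this implies $\eta\sqrt{2nh}\ge\frac\zeta2\ln m$. Since $\eta n\le80\ln m$, we obtain $\sqrt{2h/n}\ge\zeta/160$. ■

### 4.4 Time and Space Analysis

Consider a memory device that is called $T$ times through a register of $\ell$ qubits. On each call it may apply any operation that depends on the stored patterns, and it may keep an arbitrary internal quantum state. Such a device defines a protocol with $a=b=T\ell$.

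A special case is the quantum cell-probe model of Sen and Venkatesh (2001). There, a table of $s$ words of $w$ bits is probed in superposition, and $\ell=\lceil\log_2s\rceil+w$. In their *address-only* variant, the data lines enter each probe in a fixed state. For that variant, their Lemma 2 gives a protocol with $a=T\lceil\log_2s\rceil$ and $b=T\ell$.

**Corollary 2** *Consider the two problems of Theorem 6, with $n\le m^{1/30}$. Every memory device that solves one of them with error at most $1/3$ has $T\ell=\Omega(n)$. In the quantum cell-probe model with $w=O(\log s)$,*

$$s\ge m^{\Omega(1/(T\varepsilon^2))}\ \text{ for near neighbor search},\qquad s\ge2^{\Omega(n/T)}\ \text{ for completion}.$$

*In the address-only model, these space bounds hold for all $w\le\sqrt m$.*

**Proof** If the resulting protocol has $a\ge n$, the claims are immediate. Otherwise $b\le n+n\sqrt m\le m^{2/3}$ for large $m$, and Theorem 6 applies with $\zeta=1/3$. ■

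Classical dimension reduction solves the near neighbor decision problem with $m^{O(1/\varepsilon^2)}$ cells and a constant number of probes, given shared randomness (Kushilevitz et al., 2000; see Andoni et al., 2006). The order of the exponent in the first bound is therefore optimal for constant $T$.

## 5. Comparison to Previous Works

Ventura and Martinez (2000) store the patterns in a quantum state, and Salman and Baram (2012) store them in an operator. Our model allows both, since Bob's storage is unrestricted. Hashemian (2026) bounds the size of a single quantum state from which near neighbor queries can be answered. Our bounds concern access to the memory, and they hold however large it is.

The classical counterparts of Section 4.3 are due to Barkol and Rabani (2002), Andoni et al. (2006) and Pătraşcu (2011); see also Panigrahy et al. (2010). Sen and Venkatesh (2001) proved quantum cell-probe bounds for predecessor search in the address-only model.

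The closest quantum bound we know for completion follows from Sherstov (2022). He gives polynomial-size DNF formulas with quantum communication complexity $\Omega(n^{1-\delta})$ for every fixed $\delta>0$. Fixing Bob's variables turns such a formula into a completion instance. Theorem 6 is linear in $n$, and it holds even when Bob sends $m^{1-\zeta}$ qubits. We know of no earlier quantum bound of order $\varepsilon^{-2}\log m$ for near neighbor search, and of none with the leading constant of Theorem 4.

The curve in Equation 1 is classical. It is the curve of Mrs. Gerber's lemma (Wyner and Ziv, 1973). It governs one-way classical testing and identification from compressed data (Ahlswede and Csiszár, 1986; Westover and O'Sullivan, 2008; Tuncel, 2009), and Algorithm 1 is the standard scheme of that literature. Our contribution is the converse for interactive quantum protocols.

The proof of Theorem 1 builds on the local transition and hybrid arguments of Klauck et al. (2007) and Jain et al. (2003). Related arguments appear in Sinha and de Wolf (2019) and Anshu et al. (2019). In those works, the lower bound loses a polynomial factor in the number of rounds. The additional step here is to read the error of each round as a one-message test, and then to move that test from the independent distribution to the correlated one. The number of rounds then enters the communication bound only through its logarithm.

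Lemma 2 is a matrix version of the nonlinear logarithmic Sobolev inequality of Polyanskiy and Samorodnitsky (2019), and the differential method of Theorem 2 follows theirs. The replacement of two matrices by a classical pair rests on Frenkel (2023). Hirche and Reeb (2018) study Mrs. Gerber's lemma for the von Neumann entropy with quantum side information. An entropy bound does not suffice here, because the acceptance probability must be well below $r^{-2}$. This is why Theorem 2 uses a Rényi divergence. Theorem 3 is an application of Ben-Aroya et al. (2008).

## 6. Numerical Examples

Table 1 evaluates Equation 1 for exponentially large memories. The entries are limits as $n\to\infty$, given per bit of the pattern.

| Bit error rate | Capacity | Load $\log_2m/n$ | Classical or quantum cost | Cost with entanglement |
|---|---|---|---|---|
| 10% | 0.53 | 0.10 | 0.16 | 0.08 |
| 10% | 0.53 | 0.25 | 0.41 | 0.20 |
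| 10% | 0.53 | 0.50 | 0.90 | 0.45 |
| 25% | 0.19 | 0.10 | 0.44 | 0.22 |

Table 1: Optimal communication for pattern correction, according to Theorem 4.

For instance, take $2^{n/2}$ random patterns and a cue with 10% errors. Without entanglement, the owners must exchange about $0.90n$ qubits, however they interact. One classical message of that length suffices.

## 7. Conclusion

We have found the leading-order communication cost of pattern correction in a random associative memory with $\ln m\gg\ln^3n$ and load bounded away from capacity. In this range, the only quantum gain is the factor of two from superdense coding. The same reduction from many rounds to one message carries the classical space bounds for near neighbor search and completion over to quantum probes, in the parameter ranges of Corollary 2.

Our bounds count transmitted qubits. They do not rule out quantum savings in local computation, and they give no nontrivial bound on the number of calls when one call can carry the whole cue. We have not determined the leading constant for completion, or the smallest $m$ for which Theorem 4 holds. Space bounds for unrestricted quantum probes to long words also remain open.
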